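# The Price of Longest-Queue-First Scheduling in Mean Field Cellular Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what users pay for longest-queue-first scheduling in the mean field auction of Manjrekar, Ramaswamy, Reddyvari and Shakkottai, with $M$ identical apps per cell. The load $1-\epsilon$ tends to one and the termination probability $\delta$ of an app tends to zero, at arbitrary relative rates. We assume that the marginal holding cost grows like $kq^{k-1}$, and that arrivals are bounded, with a bounded density that vanishes at most polynomially at zero. At or below full load, the mean queue length is only $\ell+O(1)$, where $\ell=\log_M\log(1/(\epsilon+\delta))$. The price of service, however, has order $\ell^{k-1}/(\Delta\log(1/\Delta))$, where $\Delta=\epsilon+M\delta\ell$. For almost every limit of $\ell$ modulo one we find the exact prefactor. It is a periodic function, and is not constant when arrivals are uniform and $M\ge100$. We also treat loads just above one, and locate the load at which users who receive no rebate would rather have a free lottery. At full load, long-lived apps prefer the auction if and only if $k\ge2$.

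## I. Introduction

A base station that wishes to serve the longest uplink queue must learn the queue lengths from users who gain by exaggerating them. Manjrekar *et al.* [1] showed that a second-price auction in every cell solves this problem. In their model, apps are reshuffled among cells in every slot, and there is a mean field equilibrium (MFE) in which bids increase strictly with queue length. The auction therefore implements Longest-Queue-First (LQF).

This tells us who is served, but not what service costs. A user bears both delay and payments, and the network could instead serve a random user for free. How much does the auction charge as the network fills up? Are the users better off for having it?

Our objective is to answer these questions for long-lived apps near full load. We find that the auction removes nearly all of the delay, and that nearly all of the users' remaining cost consists of payments. Whether the exchange benefits them depends on the growth of the holding cost, and quadratic growth is the critical case. The baseline simulation of [1] has quadratic cost and load exactly one.

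### Mean Field Games and Heavy Traffic

Work on mean field auctions and related mechanisms [1]–[3] establishes the existence of equilibria and the form of optimal bids. To our knowledge, the heavy traffic behavior of the price in the game of [1] has not been studied. Paying for priority at a single server is a classical topic [4], and Wu *et al.* [5] study such a game in heavy traffic. Bayraktar *et al.* [6] obtain a mean field game of reflected diffusions for strategic servers. Our queues are far shorter than the diffusion scale.

Without incentives, serving the longest of $d$ sampled queues was analyzed by Alanyali and Dashouk [7], and for growing $d$ by Dieker and Suk [8]. For Poisson arrivals and exponential service at load $\lambda$, the tail probabilities satisfy $v_j=1-(1-\lambda v_{j-1})^{1/d}$ [7]. A doubly logarithmic mean can be read off this recursion. The divisible workloads of [1] have no such explicit solution. Moreover, the price depends on the logarithmic *derivative* of the distribution far out in its left tail, and controlling this derivative is our main technical task.

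We borrow several ideas. Comparing an auction with a lottery, net of payments, follows Hartline and Roughgarden [9]. Corollary 2 is a revenue equivalence argument [10], and Lemma 6 uses Nummelin's splitting [11]. Traveling waves for rank-based jump systems are studied in [12], and our uniqueness proof uses the $L^1$ argument for order-preserving maps [13]. Periodic corrections to very thin tails are familiar from branching processes [14].

### Overview of Paper

Section II recalls the model. Section III expresses the bid through the time until a queue next empties. We state the price asymptotics in Section IV and prove them in Section V. Section VI compares the auction with a lottery. Three supporting lemmas are proved in the appendices.

*Discussion:* An extra bit of work stays in a queue until the queue empties or the app ends. The price is therefore the marginal holding cost divided by the rate of these two events. Work conservation fixes the capacity $w$ that is wasted per agent. We show that, at or below full load, an emptying wastes only about $1/\log(1/w)$ units on average. Queues then empty at a rate of order $w\log(1/w)$, which explains the logarithm in the price.

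## II. Mean Field Game Model

We use the mean field model of [1], with a single cost function and a fixed number $M\ge2$ of agents per cell.

*Auction System:* In each slot, an agent with queue length $q$ incurs a cost $C(q)$ and bids against $M-1$ independent bids with distribution function $\rho$. The winner receives one unit of service and pays the second highest bid.

*Queueing System:* After service, an independent amount $A\sim\Phi$ of work arrives. With probability $\delta=1-\beta$, the app terminates and is replaced by one with queue length $R\sim\Psi$. We write $A=\lambda A^0$ with $\mathbb EA^0=1/M$, so that $\lambda$ is the load. We put $\epsilon=1-\lambda$, which may be negative.

The following assumptions hold throughout.

**Assumption 1.** $A^0$ is bounded and has a bounded density $\phi^0$. For some $c_0>0$ and $\alpha\ge0$, we have $\phi^0(s)\ge c_0s^\alpha$ on $(0,c_0)$.

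**Assumption 2.** $R$ has a bounded density and finite moments of all orders.

**Assumption 3.** $C\ge0$ is continuous, increasing and strictly convex. Its right derivative satisfies $C'(q)\sim kq^{k-1}$ as $q\to\infty$, for some real $k\ge1$.

We denote the density of $A$ by $\phi$, and let $\bar A$ bound $A$ for all $\lambda\in[1/2,2]$.

*Mean Field Equilibrium:* We use the following results of [1, Sections III–IV]. The value function $V$ is continuous, increasing and $O(1+C)$. With $W(q)=\beta\,\mathbb EV(q+A)$, it satisfies

$$V(q)=C(q)+W(q)-\int_0^{\theta(q)}\rho(y)^{M-1}dy,\qquad \theta(q)=W(q)-W((q-1)^+).\tag{1}$$

The optimal bid $\theta$ is continuous and strictly increasing. An MFE is a pair $(\rho,\theta)$ for which $\theta(Q)$ has distribution $\rho$, where $Q$ is the stationary queue length. Existence is proved in [1], and our results apply to every such pair.

Let $F$ be the distribution function of $Q$, and let $G=F^M/M$. At an MFE, a queue of length $q$ is served with probability $p(q)=\rho(\theta(q))^{M-1}=F(q)^{M-1}$. Stationarity reads

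$$F(x)=\beta\,\mathbb E\tilde F(x-A)+\delta\Psi(x),\qquad \tilde F(y)=F(y)-G(y)+G(y+1)\mathbf 1_{y\ge0}.\tag{2}$$

In particular, $F$ has a density $f$, bounded uniformly in $\delta$ and $\lambda\in[1/2,2]$. The probability that a queue is emptied in a slot, and the mean service that it wastes, are

$$r=G(1),\qquad w=\int_0^1G(y)\,dy.$$

The *price* $P$ is the expected payment in one auction.

## III. Properties of Equilibrium Bid Function

Let $X_{t+1}=(X_t-S_t)^++A_t$ be the queue of an agent that never terminates, where $S_t$ is Bernoulli with mean $p(X_t)$. Then $Q$ has the law of $X_\Gamma$, where $X_0\sim\Psi$ and $\Gamma$ is independent with $\mathbb P(\Gamma\ge t)=\beta^t$. Let $\tau$ be the first time at which $S_t=1$ and $X_t\le1$, and define

$$v(x)=\mathbb E_x\sum_{t=0}^{\tau}\beta^tC'(X_t).$$

**Lemma 1.** *We have $V'=v$ almost everywhere, and*

$$\theta(q)=\beta\int_{(q-1)^+}^q\mathbb Ev(y+A)\,dy,\tag{3}$$

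$$\mathbb EC'(Q)=\delta\,\mathbb Ev(R)+\beta r\,\mathbb Ev(A).\tag{4}$$

*Proof.* For $t>0$ we have $0\le W(q+t)-W(q)\le t\|\phi\|_\infty V(q+t+\bar A)$. Hence $W$, $\theta$ and $V$ are locally Lipschitz, with derivatives of polynomial growth. The integral $U(q)$ in (1) satisfies $U'=p\theta'$. Thus, almost everywhere,

$$V'(q)=C'(q)+\beta(1-p(q))\mathbb EV'(q+A)+\beta p(q)\mathbf 1_{q>1}\mathbb EV'(q-1+A).$$

We may iterate this equation because $A$ has a density. The remainder vanishes because $A$ is bounded and $\beta<1$. This gives $V'=v$, and hence (3).

Averaging the equation over $Q$ gives $\mathbb Ev(Q)=\mathbb EC'(Q)+\beta\,\mathbb Ev(X_1)-\beta r\,\mathbb Ev(A)$, where $X_0=Q$. Stationarity gives $\mathbb Ev(Q)=\beta\,\mathbb Ev(X_1)+\delta\,\mathbb Ev(R)$. Subtracting yields (4). ∎

The next result shows that the price belongs to the LQF schedule, and not to the auction format.

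**Corollary 2.** *Suppose that a mechanism serves a report $q$ with probability $p(q)$, and charges an expected amount $\pi(q)\in[0,\infty)$ that depends only on the current report. If truthful reporting is optimal from every state, then $\pi(q)$ is at least the expected payment in the auction, for every $q$.*

*Proof.* The mechanism's value function $V_1$ is finite, since an agent can always report zero. An agent starting from $q'$ can copy the reports of one starting from $q$, and the two queues stay within $|q-q'|$ of each other. So $V_1$ is locally Lipschitz, with a derivative of polynomial growth.

Define $W_1$ and $\theta_1$ from $V_1$ as before. Then $V_1=C+W_1-U_1$, where $U_1=p\theta_1-\pi$. Truthfulness gives $U_1(q')\ge U_1(q)+p(q)(\theta_1(q')-\theta_1(q))$, so $U_1'=p\theta_1'$ almost everywhere. The proof of Lemma 1 now gives $\theta_1=\theta$, so $U_1-U$ is constant. The two payment functions therefore differ by a constant, and the auction charges nothing at $q=0$. ∎

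## IV. Price at MFE

Fix $M$, $A^0$, $\Psi$ and $C$. Take any sequence $(\lambda,\delta)\to(1,0)$, with an MFE for each term. Limits are taken along this sequence, and inequalities are asserted for all sufficiently late terms. The letters $c$ and $K$ denote positive constants that do not depend on the term, and $a\asymp b$ means $cb\le a\le Kb$. Define

$$\ell=\log_M\log\frac1{\epsilon^++\delta},\qquad \Lambda=\frac{\lambda-1}{M\delta},\qquad \Delta=\epsilon+M\delta\ell=M\delta(\ell-\Lambda).$$

Here $\Lambda$ is the mean excess of arrivals over capacity during the life of an app. The main results are as follows.

**Theorem 3.** *Under Assumptions 1–3, we have $\theta(Q)/P\to1$ in $L^1$ and $\mathbb EC(Q)=o(P)$. Moreover:*

1. *If $\ell-\Lambda\to\infty$, and in particular if $\lambda\le1$, then*
$$\mathbb EQ=\ell+O(1),\qquad P\asymp\frac{\ell^{k-1}}{\Delta\log(1/\Delta)}.$$
2. *If $\Lambda-\ell\to\infty$, then $\mathbb EQ\sim\Lambda$ and $P\sim k\Lambda^{k-1}/\delta$.*
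3. *If $\Lambda=\ell+O(1)$, then $\mathbb EQ=\ell+O(1)$ and*
$$\frac{c\,\ell^{k-1}}{\delta\log(1/\delta)}\le P\le \frac{K\ell^{k-1}}{\delta}.$$

We call these Regimes 1–3. Every sequence has a subsequence in one of them.

**Theorem 4.** *Under Assumptions 1–3, there is a function $\omega$ of period one, depending only on $M$ and the law of $A^0$, with $c\le\omega\le K$ and $\int_0^1\omega=1$, such that the following holds for almost every $\xi$. In Regime 1, if $\ell\to\xi$ modulo one, then*

$$P\sim\frac{M\,\omega(\xi)}{\log M}\cdot\frac{k\,\ell^{k-1}}{\Delta\log(1/\Delta)}.$$

*If $A^0$ is uniform on $[0,2/M]$ and $M\ge100$, then $\operatorname{ess\,sup}\omega\ge\frac14\log M>1$, so $\omega$ is not almost everywhere constant.*

## V. MFE Price: Proof

### A. Order of the price

*Step 1: Concentration of queue lengths*

Let $m$ be a median of $Q$.

**Lemma 5.**

1. $w=\epsilon/M+(\delta/\beta)(\mathbb EQ-\mathbb ER)$.
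2. *The variables $Q-m$ are tight, and each moment of $(Q-m)^+$ is bounded.*
3. *$m\to\infty$ and $\delta m\to0$.*
4. *For $0\le x\le y\le m$, we have $F(x)\le K2^{-(y-x)/2}F(y)+K\delta(1+x)$.*
5. *For each positive integer $b$ there are $c>0$ and $n$ such that, on $B=[m-b,m+b]$, we have $c\le F\le1-c$, $f\ge c$, and $\mathbb P_x(X_n\in dy)\ge c\,dy$ for $x,y\in B$.*

The proof is in Appendix A. It follows that

$$F(1)\le K(2^{-m/2}+\delta),\qquad mF(1)\to0,\qquad \mathbb EQ=m+O(1+\delta m^2).\tag{5}$$

Also, $Q/m\to1$ with all moments, so $\mathbb EC'(Q)\sim km^{k-1}$ and $\mathbb EC(Q)\sim m^k$. We put $\sigma=\delta+r$, and note that $\sigma m\to0$.

*Step 2: The price and the emptying rate*

**Lemma 6.** *We have $P\sim km^{k-1}/\sigma$, and $\theta(Q)/P\to1$ in $L^1$.*

*Proof.* By tightness, choose $b\ge\bar A+1$ such that $p\le1/(2M)$ to the left of $B=[m-b,m+b]$, and $p\ge3/4$ to its right. Outside $B$, the chain $X$ has bounded jumps and a drift of at least $c$ toward $B$. An exponential supermartingale shows that its hitting time $T_B$ satisfies $\mathbb E_xe^{cT_B}\le Ke^{K|x-m|}$.

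Let $\nu$ be uniform on $B$. By Lemma 5(5), the $n$-step kernel from any point of $B$ dominates $c\nu$. On reaching $B$, toss a coin with success probability $c$ and run a block of $n$ steps. Draw the endpoint from $\nu$ on success and from the residual kernel on failure, and fill in the block conditionally on its endpoint. Repeat until a success occurs, and let $T$ be the end of that block.

The number of trials is geometric, and each ends within a bounded distance of $B$. Hence $\mathbb E_xT^j\le K_j(1+|x-m|)^j$ for every $j$. Since $m\to\infty$, the queue cannot empty during a block. Therefore $X_T\sim\nu$ is independent of the pair $(T,\mathbf 1_{\tau\ge T})$. With $\bar v=\int v\,d\nu$, we obtain

$$0\le v(x)-\bar v\,\mathbb E_x[\beta^T;\tau\ge T]\le\mathbb E_x\sum_{t<T}C'(X_t)\le K(m+x)^k.$$

In each slot the queue empties with probability at most $p(1)\le F(1)$. Thus $1-\mathbb E_x[\beta^T;\tau\ge T]\le(\delta+F(1))\mathbb E_xT$. By (5), uniformly in $x$,

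$$|v(x)-\bar v|\le(1+x/m)^k\big(Km^k+o(1)\bar v\big).$$

Substituting in (4) gives $km^{k-1}\sim\sigma\big((1+o(1))\bar v+O(m^k)\big)$. As $\sigma m\to0$, we get $\bar v\sim km^{k-1}/\sigma$ and $m^k=o(\bar v)$. By (3),

$$|\theta(q)/\bar v-1|\le o(1)(1+q/m)^k+\mathbf 1_{q<1}.$$

So $\theta(Q)/\bar v\to1$ in $L^1$. The same holds for the second highest of $M$ independent bids, and hence $P\sim\bar v$. ∎

*Step 3: The left tail*

To relate $r$ to $w$, define

$$L=-\log F,\qquad \eta=f/F=-L',\qquad z=\log_ML,\qquad I=\{x:\sigma^{3/4}\le F(x)\le1/2\}.$$

**Lemma 7.** *Suppose that $m\le\sigma^{-1/10}$. Then, on $I$:*

1. *$cL\le\eta\le KL$ almost everywhere, so $z$ is decreasing and bi-Lipschitz.*
2. *$L(x)=ML(x+1)+O(\log L(x))$ whenever $L(x)$ exceeds a constant $L_0$.*
3. $z(x)=m-x+O(1)$.

*Proof.* Let $u=\sum_{n\ge1}\beta^n\phi^{*n}$. The renewal measure of an interval of length $\bar A$ is bounded, so $u\le K$. Assumption 1 gives $u(s)\ge cs^\alpha$ on $(0,1]$. Solving the renewal equation (2) gives $F=H+D$, where

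$$H(x)=\int_{-\infty}^{x+1}u(x+1-y)G(y)\,dy,$$

$$D=\delta(\Psi+u*\Psi)-u*G-u*\big(G(\cdot+1)\mathbf 1_{(-\infty,0)}\big).$$

For $x\in I$, Lemma 5(4) gives $\int_0^xF\le K(F(x)+\delta m^2)\le KF(x)$. Hence

$$\int_0^xG\le KG(x).\tag{6}$$

The function $G(\cdot+1)\mathbf 1_{(-\infty,0)}$ has integral $w\le r$ and total variation $2r$. Therefore, on $I$,

$$|D|+|D'|\le K(G+\sigma m)\le KF^{6/5}.\tag{7}$$

Fix $x\in I$ with $L(x)\ge L_0$, where $L_0$ is large, and abbreviate $L(x)$ by $L$. By Lemma 5(5), $x+2<m$. Choose $y_0$ with $F(y_0)^M=F(x)/L$. Then $y_0\in I$, $y_0>x$, and

$$L(y)\le(L+\log L)/M\le\tfrac23L\qquad\text{for }y\ge y_0.\tag{8}$$

By (6), the range $y<y_0$ contributes at most $KF(x)/L$ to $H(x)$. The same bound holds for its contribution to $H'(x)=\int u(x+1-y)G'(y)\,dy$. In particular, $y_0<x+1$. Set

$$h(t)=\int_{y_0}^{x+1}u(x+1-y)G(y+t)\,dy,$$

and let $\nu_x$ be the probability measure on $[y_0,x+1]$ with density $u(x+1-y)G(y)/h(0)$. Since $G'=M\eta G$, we have shown that

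$$F(x)=(1+O(1/L))\,h(0),\qquad \eta(x)=(1+O(1/L))\int M\eta\,d\nu_x+O(1/L).\tag{9}$$

*Upper bound.* Put $L_j=(3/2)^jL_0$ and $\gamma_j=K\log L_j/L_j$, so that $\sum_j\gamma_j<\infty$. Let $I_j=\{y\in I:L(y)\le L_j\}$, and let $a_j$ be the essential supremum of $\eta(y)/L(y)$ on $I_j$. Since $f$ is bounded, so is $a_0$. If $x\in I_{j+1}\setminus I_j$, then $\nu_x$ is supported in $I_j$ by (8). So (8) and (9) give $a_{j+1}\le(1+\gamma_j)a_j+\gamma_j$, which proves the upper bound in Statement 1.

This bound gives $G(x+1-1/L)\ge cG(x+1)$. Hence

$$cL^{-\alpha-1}G(x+1)\le F(x)\le KG(x+1),$$

where the left inequality uses $H(x)$ and the right one uses $h(0)$. This proves Statement 2.

*Lower bound.* After enlarging $L_0$, the last two estimates give

$$h'(0)\ge cL^{-\alpha}\big(G(x+1-1/L)-G(y_0)\big)\ge cL^{-\alpha}F(x).$$

Since $H'(x)\ge h'(0)$, (7) gives $f(x)\ge(1-K/L)h'(0)$. Thus $\eta(x)\ge(1-K/L)\int M\eta\,d\nu_x$, with no additive error. By Statement 2, $ML(y)\ge L-K\log L$ on the support of $\nu_x$.

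The essential infima $a_j'$ of $\eta(y)/L(y)$ on $I_j$ therefore satisfy $a'_{j+1}\ge(1-\gamma_j)a'_j$. We take $L_0$ so large that every $\gamma_j\le1/2$. By Lemma 5(2) and 5(5), $a_0'\ge c$. This completes Statement 1.

Finally, Statement 2 says that

$$z(x)=z(x+1)+1+O(\log L(x)/L(x)).\tag{10}$$

Apply this at $x,x+1,\dots$ until the point enters $I_0$, which lies within a bounded distance of $m$. The errors are summable by (8), and Statement 3 follows. ∎

*Step 4: Balancing the work*

*Proof of Theorem 3.* The first two claims follow from Lemma 6 and $\sigma m\to0$. By Lemma 5(1) and (5),

$$w=\delta\big(m-\Lambda+O(1+\delta m^2)\big).\tag{11}$$

Passing to subsequences, we may assume that one of the following cases holds throughout.

*Case A: $F(1)\ge\delta^{2/3}$.* Then $F(1)\ge(\sigma/2)^{2/3}$, and (5) gives $m\le K\log(1/\sigma)$. So Lemma 7 applies. We have $L(1)\le(\frac23+o(1))\log(1/\sigma)$, while $L=\frac34\log(1/\sigma)$ at the left end of $I$. Since $z$ is Lipschitz, $I$ contains a fixed interval $[1-t_1,1+t_1]$.

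For $0<t\le t_1$, Lemma 7(1) gives $L(1-t)-L(1)\asymp tL(1)$. As $L(1)\to\infty$,

$$\frac wr=\int_0^1e^{-M(L(1-t)-L(1))}\,dt\asymp\frac1{L(1)}.\tag{12}$$

Consequently,

$$\log(1/w)\sim ML(1),\qquad r\asymp w\log(1/w),\qquad m=\log_M\log(1/w)+O(1).\tag{13}$$

By (11), $\epsilon/M\le w\le\epsilon^++K\delta\log(1/\delta)$. By (12), $w\ge r^2\ge\delta^{2M}$. Thus $\log(1/w)\asymp\log(1/(\epsilon^++\delta))$, and

$$m=\ell+O(1),\qquad w=\delta(\ell-\Lambda+O(1)).\tag{14}$$

In particular, $\Lambda\le\ell+O(1)$.

*Case B: $F(1)<\delta^{2/3}$.* Then $w\le r\le\delta^{4/3}$, so $\sigma\sim\delta$, and (11) gives $\Lambda\sim m$. If $m\le\sigma^{-1/10}$, then $\Lambda=m+O(1)$. In that event, Lemma 7(3) at the point where $F=\delta^{2/3}$ gives $m\ge\ell-O(1)$. If $m>\sigma^{-1/10}$, then $\Lambda/\ell\to\infty$. Either way, $\Lambda\ge\ell-O(1)$.

In Regime 1 only Case A is possible. By (14), $w\sim\Delta/M$ and $w/\delta\to\infty$. So $\sigma\sim r\asymp\Delta\log(1/\Delta)$. In Regime 2 only Case B is possible. In Regime 3, both cases give $m=\ell+O(1)$ and $\delta\le\sigma\le K\delta\log(1/\delta)$. Lemma 6 and (5) now give all three statements. ∎

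In Regime 1 we have $\epsilon^++\delta\le\Delta\le M\ell(\epsilon^++\delta)$. Together with (13), this gives

$$\log_M\log(1/\Delta)=\ell+o(1),\qquad z(1)=\ell-1+o(1).\tag{15}$$

### B. The periodic factor

We now prove Theorem 4. We work in Regime 1, so Case A holds and Lemma 7 applies.

*Step 1: The limiting profile*

**Lemma 8.** *The functions $F(m+\cdot)$ converge uniformly to a distribution function $F_*$ that depends only on $M$ and the law of $A^0$. With $G_*=F_*^M/M$, it satisfies*

$$F_*=\phi^0*\big(F_*-G_*+G_*(\cdot+1)\big).\tag{16}$$

The proof is in Appendix B. Let $L_*=-\log F_*$ and $z_*=\log_ML_*$. Lemma 7(1) and (10) pass to the limit on $(-\infty,0]$. Hence

$$\zeta(x)=\lim_{j\to\infty}\big(z_*(x-j)-j\big)$$

exists, is decreasing and bi-Lipschitz, and satisfies $\zeta(x-1)=\zeta(x)+1$. Also, $z_*-\zeta\to0$ at $-\infty$. Define

$$\omega=-(\zeta^{-1})',$$

with $\omega=1$ on the null set where the derivative does not exist. This function has period one and mean one, and lies between two positive constants.

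We claim that

$$z(x)-\zeta(x-m)\to0\qquad\text{whenever }x\in I\text{ and }L(x)\to\infty.\tag{17}$$

Fix a large level $\bar L$, and move right from $x$ in unit steps to the first point $x'$ with $L(x')\le\bar L$. By (10), this changes the difference in (17) by $O(\log\bar L/\bar L)$. We have $L(x')\asymp\bar L$, so Lemma 8 gives $z(x')=z_*(x'-m)+o(1)$. Letting $\bar L\to\infty$ proves the claim.

*Step 2: Convergence of slopes*

The integral (12) depends on a window of width $1/L(1)$, which (17) does not resolve. The following approximate concavity of $L$, proved in Appendix B, connects the two scales.

**Lemma 9.** *For every $\kappa>0$ there is $t_0>0$ such that, for all late terms, almost every $x\in I$, and all $|t|\le t_0$ with $x+t\in I$,*

$$L(x+t)\le L(x)-t\eta(x)+\kappa|t|L(x).$$

Suppose that $\zeta^{-1}$ is differentiable at $\xi$, and that $\ell\to\xi$ modulo one. Put $x_*=\zeta^{-1}(\xi)$. Take any sequence $x\to1$ that avoids the null sets of Lemma 9 for rational $\kappa$. By (15) and (17), $x-m\to x_*$ modulo one. Hence $L(x+t)/L(x)\to M^{\zeta(x_*+t)-\zeta(x_*)}$ for each small fixed $t$. By Lemma 9, any limit point $a$ of $\eta(x)/L(x)$ satisfies

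$$M^{\zeta(x_*+t)-\zeta(x_*)}\le1-at+o(|t|)\qquad\text{as }t\to0.$$

Using both signs of $t$, we find $a=-\zeta'(x_*)\log M=\log M/\omega(\xi)$.

Now substitute $t=y/L(1)$ in (12). Dominated convergence and (13) give

$$\frac wr\sim\frac{\omega(\xi)}{ML(1)\log M}\sim\frac{\omega(\xi)}{\log M\,\log(1/w)}.$$

Since $w\sim\Delta/M$ and $P\sim k\ell^{k-1}/r$, the formula in Theorem 4 follows.

*Step 3: Oscillation for uniform arrivals*

Let $A^0$ be uniform on $[0,2/M]$. Service does not change the fractional part of a queue length in (16). So the law $F_*$, taken modulo one, is invariant under adding $A^0$, and is therefore uniform. Hence $F_*'\le1$.

Let $0<s\le2/M$. From (16), $F_*(x)\ge(Ms/2)G_*(x+1-s)$. Integrating (16) over $(-\infty,x]$ gives $\mathbb E\int_{x-A^0}^xF_*\le G_*(x+1)$, and so $(s/2)F_*(x-s)\le G_*(x+1)$. Equivalently,

$$L_*(x-1+s)\le ML_*(x)+\log\frac2s,\qquad L_*(x-1-s)\ge ML_*(x)-\log\frac2{Ms}.$$

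Iterate these inequalities, using $s=2M^{-j-1}$ at step $j\ge1$. We obtain

$$M^{\zeta(x+d_1)}-d_2\le L_*(x)\le M^{\zeta(x-d_1)}+d_2,$$

where $d_1=2/(M(M-1))$ and $d_2=\log M\sum_{j\ge1}(j+1)M^{-j}$. For $M\ge100$, we have $d_1<0.001$ and $d_2<0.1$.

Choose $x_1<x_2$ with $M^{\zeta(x_1)}=2$ and $M^{\zeta(x_2)}=1/2$. Then

$$x_2-x_1+2d_1\ge F_*(x_2+d_1)-F_*(x_1-d_1)\ge e^{-0.6}-e^{-1.9},$$

so $x_2-x_1\ge0.39$. But $x_2-x_1$ is the integral of $\omega$ over an interval of length $\log4/\log M$. Hence $\operatorname{ess\,sup}\omega\ge\frac14\log M$. This completes the proof of Theorem 4. ∎

## VI. Comparison Results: Auction and Lottery

Under the *lottery*, each agent is served with probability $1/M$ in each slot and pays nothing. Let $Q_0$ be its stationary queue length. A user's mean cost per slot is $J_0=\mathbb EC(Q_0)$ under the lottery. Under the auction, with no rebate of revenue, it is $J=\mathbb EC(Q)+P/M$.

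**Theorem 10.** *Let Assumptions 1–3 hold, let $(\lambda,\delta)\to(1,0)$, and put*

$$\epsilon_*=\frac{\delta^{k/2}(\log\log(1/\delta))^{k-1}}{\log(1/\delta)},\qquad \Lambda_*=\delta^{-(k-2)/(2k-2)}.$$

*Then the following conditions are sufficient for the stated limits.*

| Cost exponent | $J/J_0\to0$ | $J/J_0\to\infty$ |
|---|---|---|
| $1\le k<2$ | $\epsilon^+/\epsilon_*\to\infty$ | $\epsilon^+/\epsilon_*\to0$ |
| $k=2$ | $\ell-\Lambda\to\infty$ | $\Lambda-\ell\to\infty$ |
| $k>2$ | $\Lambda^+/\Lambda_*\to0$ | $\Lambda^+/\Lambda_*\to\infty$ |

*In particular, at $\lambda=1$,*

$$\frac J{J_0}\asymp\frac{\delta^{k/2-1}\,\ell^{k-2}}{\log(1/\delta)},$$

*so for small $\delta$ users prefer the auction if and only if $k\ge2$.*

*Proof.* Under the lottery, the queue after service follows Lindley's recursion with increments $A-S$, where $S$ is Bernoulli with mean $1/M$. Thus $Q_0$ can be coupled to lie within $R+1$ of a variable $Y$, distributed as the maximum of this random walk up to time $\Gamma$.

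Let $\vartheta>0$ solve $\beta\,\mathbb Ee^{\vartheta(A-S)}=1$. If $\tau_x$ is the first passage time of the walk above $x\ge0$, optional stopping gives

$$e^{-\vartheta(x+\bar A)}\le\mathbb E\beta^{\tau_x}=\mathbb P(Y>x)\le e^{-\vartheta x}.$$

Since $A^0-S$ is centered and nondegenerate, $\vartheta\to0$. Hence $J_0\asymp\vartheta^{-k}$. Expanding the equation for $\vartheta$ gives

$$-\vartheta\epsilon/M+\big(\tfrac12\operatorname{Var}(A^0-S)+o(1)\big)\vartheta^2=(1+o(1))\delta.$$

So $\vartheta\asymp\epsilon^++\sqrt\delta$ in Regimes 1 and 3, while $1/\vartheta\asymp\Lambda+\delta^{-1/2}$ in Regime 2. By Theorem 3, $J\sim P/M$. It suffices to treat each regime separately.

In Regime 1,

$$\frac J{J_0}\asymp\frac{\ell^{k-1}}{\log(1/\Delta)}\cdot\frac{(\epsilon^++\sqrt\delta)^k}{\Delta}.$$

This gives the formula at $\lambda=1$. The first factor tends to zero by (15). The second is bounded if $k\ge2$ or $\epsilon\ge\sqrt\delta$. If $k<2$ and $\epsilon<\sqrt\delta$, the product has order $\epsilon_*/\Delta$, where $\epsilon^+\le\Delta\le\epsilon^++o(\epsilon_*)$. Note also that $\epsilon_*=o(\sqrt\delta)$.

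In Regime 2,

$$J_0/J\asymp\delta\Lambda+\delta^{1-k/2}\Lambda^{1-k},$$

and $\delta\Lambda\to0$. The second term tends to zero if $k\le2$, and equals $(\Lambda_*/\Lambda)^{k-1}$ if $k>2$.

In Regime 3, $J/J_0=\delta^{k/2-1+o(1)}$. These three estimates give every entry of the table. ∎

## VII. Discussion and Concluding Remarks

Under our assumptions, congestion near full load appears in prices and hardly at all in queue lengths. With quadratic cost at load one, queues have length about $\log_M\log(1/\delta)$, against order $\delta^{-1/2}$ under the lottery. Yet the users' total cost falls only by a factor of order $\log(1/\delta)$. Their preference reverses near the load $1+M\delta\log_M\log(1/\delta)$.

By Corollary 2, another truthful stationary format with nonnegative charges cannot implement this schedule more cheaply. A constant rebate of $P/M$ per slot, on the other hand, leaves the bids unchanged and reduces the mean cost to $\mathbb EC(Q)$.

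All of our results concern the mean field model, and we have not determined how many cells a finite network needs for them to apply. We also leave open the exact price in Regime 3, and whether $\omega$ is nonconstant for every $M$ and every arrival law.

## Appendix A: Proof of Lemma 5

Integrating (2) over $(-\infty,x]$ gives, for $x\ge0$,

$$\beta\,\mathbb E\int_{x-A}^xF+\delta\int_0^x(F-\Psi)=\beta\,\mathbb E\left[\int_{x-A}^{x-A+1}G-\int_{-\infty}^{\min(1,\,x-A+1)}G\right].\tag{18}$$

*Statement 1.* The mean of $Q$ is finite because $X_\Gamma\le X_0+\bar A\Gamma$. Let $x\to\infty$ in (18).

*Statement 2.* For $x\ge\bar A$, the last integral in (18) equals $w$. By Statement 1,

$$\beta w+\delta\int_0^x(F-\Psi)=\frac{\beta\epsilon}M+\delta\int_x^\infty(\Psi-F)\ge-|\epsilon|-\delta\,\mathbb ER.$$

So (18) gives $F(x+1)^M\ge F(x-\bar A)-o(1)$, uniformly in $x$. This inequality is trivial for $x<\bar A$. With $d=\bar A+1$, we obtain for each fixed $j$

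$$F(m-jd)\le2^{-M^j}+o(1),\qquad F(m+jd)\ge2^{-M^{-j}}-o(1).$$

This is tightness.

In particular, $p\ge3/4$ above $m+b$ for some constant $b$, and there $X$ has drift at most $-c$. Its jumps are bounded, so for a small constant $a>0$,

$$\mathbb E_xe^{a(X_1-m)^+}\le(1-c)e^{a(x-m)^+}+K.$$

Thus $(X_t-m)^+-(x-m)^+$ has an exponential upper tail, uniformly in $t$ and $x$. Taking $X_0\sim\Psi$ and $t=\Gamma$, and using Assumption 2, bounds the moments.

*Statement 3.* Since $\tilde F(y)\ge G(y+1)$ for $y\ge0$, equation (2) gives

$$F(x)\ge cF(x+\tfrac12)^M\qquad\text{for }x\ge\tfrac12.\tag{19}$$

Suppose that $m$ stays bounded along a subsequence. Then so does $\mathbb EQ$, and $w\to0$ by Statement 1. Since $f$ is bounded, $F(1)\to0$. By (19), $F\to0$ at every fixed point, which is a contradiction.

So $m\to\infty$. Tightness then gives $w\le F(1)\to0$, and Statement 1 gives $\delta m\le2\delta\,\mathbb EQ\to0$.

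*Statement 4.* Use (18) at $x+1$. Its first term is at least $\beta\,\mathbb E[\min(A,1)]F(x)$, so

$$F(x)\le KF(x+2)^M+K\delta(1+x).$$

By tightness, there is a constant $b$ such that $F(x)\le\frac12F(x+2)+K\delta(1+x)$ whenever $x+2\le m-b$. Iterating this $\lfloor(y-x-b)^+/2\rfloor$ times proves the claim.

*Statement 5.* Iterating (19) from the median bounds $F$ below on any window of fixed width about $m$. For the upper bound, fix $s>0$ with $\mathbb P(A>s)\ge c$, and iterate

$$1-F(x+s)\ge\beta\,\mathbb P(A>s)\int_{F(x)}^1(1-y^{M-1})\,dy.$$

Thus $c\le p\le1-c$ on every such window.

Let $j=2b+1$. By Assumption 1, there is $n\ge j$ with $\phi^{*n}\ge c$ on $[1,4b+1]$. Starting from $x\in B$, consider the paths that are served in exactly the first $j$ of $n$ slots. They stay in a window of fixed width about $m$. So the density of $X_n$ at $y\in B$ is at least $c\,\phi^{*n}(y-x+j)\ge c$.

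Finally, stationarity gives $f\ge c\beta^n\mathbb P(Q\in B)$ on $B$. By tightness, we may enlarge $b$ so that $\mathbb P(Q\in B)\ge1/2$. ∎

## Appendix B: Proofs from Section V-B

*Proof of Lemma 8.* The functions $F(m+\cdot)$ are uniformly Lipschitz and tight, so every subsequence has a uniformly convergent subsequence. By (2) and Lemma 5, any limit solves (16), is strictly increasing, and has median zero and a finite mean. It suffices to show that two such solutions $F_1,F_2$ agree.

Translate $F_2$ so that $Z=F_1-F_2$ has integral zero. Write $(F_1^M-F_2^M)/M=\bar pZ$, where $\bar p$ is continuous and $0<\bar p<1$. Then $Z=\mathcal KZ$, where

$$\mathcal KZ=\phi^0*\big((1-\bar p)Z+(\bar pZ)(\cdot+1)\big).$$

The operator $\mathcal K$ is positive, so $Z^\pm\le\mathcal KZ^\pm$. It preserves integrals, so equality holds. In particular, $Z^\pm\ge\phi^0*((1-\bar p)Z^\pm)$.

Since $\phi^0>0$ on $(0,c_0)$, if either of $Z^\pm$ is positive at a point, then it is positive everywhere to the right of that point. This cannot hold for both. So $Z$ has one sign, and hence vanishes. The medians agree, so the translation was zero. ∎

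*Proof of Lemma 9.* We use the notation from the proof of Lemma 7, and take $t_0\le1$. The constants $K$ in the induction step do not change when $L_0$ is enlarged. Fix $x\in I$ with $L=L(x)\ge L_0$, and $|t|\le t_0$ with $x+t\in I$. For $y\in[y_0,x+1]$ we have $x+t\le y+t\le m$, so $y+t\in I$. We first show that

$$\frac{F(x+t)}{F(x)}\ge e^{-K|t|}\,\frac{h(t)}{h(0)}.\tag{20}$$

Suppose that $|t|\ge1/L$. By Lemma 7(1), $L(x+t)\asymp L$. So (7) gives

$$F(x+t)\ge(1-K/L)H(x+t)\ge(1-K/L)h(t).$$

Together with (9), this proves (20).

Suppose that $|t|<1/L$, and let $s$ lie between $0$ and $t$. By Lemma 7(1), we have $F(x+s)\asymp h(s)\asymp F(x)$, $|h'(s)|\le KLh(s)$, and $G(y_0+s)\le KG(y_0)$. By (6) and (7), the difference $e(s)=F(x+s)-h(s)$ satisfies $|e|+|e'|\le KF(x)/L$. Hence $\log(1+e/h)$ has a bounded derivative, and (20) follows again.

Let $\kappa_j\ge0$ be the least value of $\kappa$ for which the lemma's inequality holds for almost every $x\in I_j$. For $x\in I_{j+1}\setminus I_j$, Jensen's inequality and (8) give

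$$\log\frac{h(t)}{h(0)}\ge\int M\big(L(y)-L(y+t)\big)\,\nu_x(dy)\ge t\int M\eta\,d\nu_x-\kappa_j|t|(L+\log L).$$

By (9) and Lemma 7(1), $\int M\eta\,d\nu_x=\eta(x)+O(1)$. With (20), we obtain $\kappa_{j+1}\le(1+\gamma_j)\kappa_j+\gamma_j$. Choose $L_0$ so large that $\sum_j\gamma_j\le\min(\kappa/4,\log2)$. Then $\kappa_j\le2\kappa_0+\kappa/2$ for all $j$.

It remains to bound $\kappa_0$. The law $\tilde F$ consists of an atom of mass $r$ and a bounded density. So (2) gives a version of $f$ with

$$|f(x+t)-f(x)|\le K\|\phi(\cdot+t)-\phi\|_1+K\sigma.$$

The first term tends to zero with $t$, uniformly in $\lambda\in[1/2,2]$, and $\sigma\to0$. On $I_0$ we have $F\ge e^{-L_0}$. Therefore $|\eta(x+t)-\eta(x)|$ is uniformly small for $x\in I_0$ and $|t|\le t_0$, once $t_0$ is small and the term is late. This gives $\kappa_0\le\kappa/4$, and completes the proof. ∎
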